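# Self-adaptive CQ-type algorithms and the deterministic price of unknown norms in the split feasibility problem with several operators

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the problem of finding $x\in C$ with $A_jx\in Q_j$, $j=1,\dots,n$, in real Hilbert spaces, assuming that it has a solution of norm at most $R$. We count the calls to the linear operators $A_j$ and their adjoints that are needed to reach $d(A_jx,Q_j)\le\varepsilon_j$ for all $j$. Operations on the convex sets are not counted. Put $a_j=\|A_j\|R/\varepsilon_j$ and $S=\sum_j a_j$, and let $\chi$ be the largest $m$ such that $m$ of the $a_j$ are at least $m^{3/2}$. We give a self-adaptive algorithm that knows neither the norms nor $R$ and makes $O(S+n\chi+n)$ calls. In infinite-dimensional spaces, if $\max_j a_j>2$, every deterministic method needs $\Omega(S+n\chi)$ calls in the worst case, even when it is told the $a_j$ up to their order. If it is also told their order, and all $a_j\ge17$, the optimal count is $\Theta(S)$. In this range, not knowing the norms therefore costs a factor of order at most $n^{2/5}$, and this order is attained. All constants are absolute. We also give a norm-free algorithm that converges strongly to the minimum-norm solution and has $j$-th residual at most $\|A_j\|R/N_j$ after $N_j$ calls to $A_j$, for any prescribed budgets $N_j\ge1$.

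*Key words and phrases:* split feasibility problem, unknown operator norms, oracle complexity, direct sum theorem, strong convergence.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces. Given nonempty closed convex sets $C\subseteq H_1$ and $Q_1,\dots,Q_n\subseteq H_2$, and bounded linear operators $A_1,\dots,A_n:H_1\to H_2$, we look for a point

$$x\in C\quad\text{such that}\quad A_jx\in Q_j,\qquad j=1,\dots,n. \tag{1.1}$$

For $n=1$ this is the *split feasibility problem* (SFP) of Censor and Elfving [4]. Several operators occur when one signal is observed through different devices; see [14, 16] for general formulations. The classical method for the SFP is Byrne's CQ algorithm [2],

$$x_{k+1}=P_C\big(x_k-\lambda A^*(I-P_Q)Ax_k\big),\qquad 0<\lambda<2/\|A\|^2. \tag{1.2}$$

López et al. [13] replaced $\lambda$ by a self-adaptive stepsize, which removes the need to know $\|A\|$.

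In 2024, Jailoka, Suanoom, Khuangsatung and Suantai [8] treated (1.1) for $n=2$ by the iteration

$$x_{k+1}=P_C\Big[(1-\beta_k)\Big(x_k-\frac{\mu_kg(x_k)}{\|\nabla g(x_k)\|^2}\nabla g(x_k)\Big)\Big],\qquad g(x)=\frac1{2n}\sum_{j=1}^n d(A_jx,Q_j)^2. \tag{1.3}$$

They proved strong convergence under suitable control conditions and proposed the case of finitely many operators for further study [8, Remark 3.2]. In their experiments (1.3) was faster than the methods that use the norms. Their theorem has no rate, and (1.3) applies every operator in every iteration, although the constraints may differ greatly in difficulty. Two questions arise.

1. Can each operator be used only as often as its own constraint requires, however many other operators are present? Can a method do better still?
2. How much efficiency must be given up when the operator norms are unknown?

We answer both questions, up to absolute constants, for deterministic methods whose cost is the number of calls to the operators. Suppose that (1.1) has a solution of norm at most $R$, where $R>0$, and fix tolerances $\varepsilon_j>0$. An *$\varepsilon$-solution* is a point $x\in C$ with $d(A_jx,Q_j)\le\varepsilon_j$ for all $j$. Put

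$$a_j=\frac{\|A_j\|R}{\varepsilon_j},\qquad S=\sum_{j=1}^na_j,\qquad \chi=\max\big\{m\in\{0,\dots,n\}:\ \#\{j:a_j\ge m^{3/2}\}\ge m\big\}. \tag{1.4}$$

Note that $\chi\le S^{2/5}$. If $H_1$ and $H_2$ are infinite-dimensional, the optimal worst-case number of calls is

$$\begin{aligned}&\Theta(S)&&\text{if the norms and $R$ are known and }\min_ja_j\ge17,\\ &\Theta(S+n\chi)&&\text{if the norms are unknown and }\max_ja_j>2.\end{aligned} \tag{1.5}$$

The first line is a direct sum theorem: the costs of the constraints add up. It persists when each operator has its own price per call. The second line is attained, for all lists $(a_j)$ at once, by one algorithm that is given no numerical information except the tolerances. Among lists with $\min_j a_j\ge17$, the largest ratio of the two lines has order $n^{2/5}$.

We now describe the closest earlier work. For one linear equation the optimal order $\|A\|R/\varepsilon$ is due to Nemirovsky [15]. The accelerated level methods of Lan [11] and of Deng, Lan and Lin [6] reach optimal orders without problem constants. They evaluate all constraints in each iteration, which for (1.1) costs order $n\max_ja_j$ in the worst case. Separate counts for two summands are obtained by gradient sliding [12], and Wu et al. [18] obtain them with unknown constants. For $n$ summands, Kovalev and Borodich [9, Corollary 1] separate the counts with known constants and an extra factor $6^n$. Asynchronous projective splitting [5] is norm-free and has a strongly convergent version, but [5] gives no complexity bound. Thus the order of the total count was known for bounded $n$. What is new in (1.5) is its validity for all $n$ and unequal norms, and the term $n\chi$.

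Our algorithms use the half-space behind the stepsize of [13], Haugazeau's half-space [7], and the averaging of [11]. Our lower bounds use resisting oracles, as in [15] and in the work of Woodworth and Srebro [17] on sums with a common smoothness constant. To handle unequal norms we add a maximal function argument. A chain whose links are hidden among many components was used by Carmon et al. [3] for minimizing a maximum of functions, and we adapt that idea in Theorem 5.4.

Sect. 2 describes the model and proves two lemmas on finite sequences. Sect. 3 gives a strongly convergent algorithm in which every operator has its own frequency. In Sect. 4 the frequencies are chosen self-adaptively. Sect. 5 contains the lower bounds and a comparison of the costs on examples.

## 2. PRELIMINARIES

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$, $d(\cdot,D)$ for the distance to $D$, and $r_+=\max\{r,0\}$.

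**Lemma 2.1** ([1, Theorem 3.16]). *For every $x$ and every $y\in D$, we have $\langle x-P_Dx,\,y-P_Dx\rangle\le0$.*

A *method* knows the sets $C,Q_j$ and the tolerances, and learns about the operators only through calls. In a *call to $A_j$* it submits $q\in H_1$ and receives $A_jq$, and it may then submit $u\in H_2$ and receive $A_j^*u$. All other computation is free. A method is *deterministic* if its choices of operators, its submitted vectors, its decision to stop and its output are functions of the information received so far. No linear span condition is imposed.

The next two lemmas are needed only in Sect. 5. Fix positive weights $\mu_0,\dots,\mu_{N+1}$. For $\xi\in\mathbb R^{N+2}$ and an interval of indices $b=\{p,\dots,q\}$, put

$$V_b(\xi)=\min_{\theta\in\mathbb R}\sum_{i\in b}\mu_i(\xi_i-\theta)^2.$$

For $T\subseteq\{1,\dots,N\}$, let $\mathcal B(T)$ be the family of intervals whose endpoints are consecutive elements of $T\cup\{0,N+1\}$. Neighbouring intervals share one endpoint.

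**Lemma 2.2.** *If $\xi_0=1$ and $\xi_{N+1}=0$, there is a nonincreasing $\eta\in\mathbb R^{N+2}$ with $\eta_0=1$, $\eta_{N+1}=0$ and $V_b(\eta)\le V_b(\xi)$ for every interval $b$.*

*Proof.* Use the inner product with weights $\mu_i$, and let $\zeta$ be the projection of $\xi$ onto the cone of nonincreasing vectors. Raising $\zeta_0$ or lowering $\zeta_{N+1}$ keeps $\zeta$ in the cone. Hence Lemma 2.1 gives $\zeta_0\ge1$ and $\zeta_{N+1}\le0$.

Let $\theta$ be the weighted mean of $\zeta$ on $b$. Let $v$ equal $\zeta-\theta$ on $b$ and $0$ elsewhere. Then $\zeta-v$ is nonincreasing, so $\langle\xi-\zeta,v\rangle\ge0$. Since $v$ has mean zero on $b$,

$$V_b(\zeta)=\|v\|^2=\langle\zeta,v\rangle\le\langle\xi,v\rangle\le V_b(\xi)^{1/2}\|v\|.$$

Thus $V_b(\zeta)\le V_b(\xi)$. Take $\eta=(\zeta-\zeta_{N+1})/(\zeta_0-\zeta_{N+1})$. □

**Lemma 2.3.** *Let $M>0$ satisfy $\mu_1+\dots+\mu_N\le M\le\min\{\mu_0,\mu_{N+1}\}$, and let $\xi_0=1$, $\xi_{N+1}=0$. There are $w_1,\dots,w_N\ge0$ with $\sum_{i=1}^N\mu_iw_i\le4\sqrt M$ such that, for every $T\subseteq\{1,\dots,N\}$,*

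$$1\le\Big(3\sum_{b\in\mathcal B(T)}V_b(\xi)\Big)^{1/2}\Big(\frac2{\sqrt M}+\sum_{i\in T}w_i\Big). \tag{2.6}$$

*Proof.* By Lemma 2.2 we may assume that $\xi$ is nonincreasing. Define the maximal slopes

$$g_p^+=\max_{q>p}\frac{\xi_p-\xi_q}{\mu_p+\dots+\mu_{q-1}},\qquad g_q^-=\max_{p<q}\frac{\xi_p-\xi_q}{\mu_{p+1}+\dots+\mu_q},$$

and put $w_i=\sqrt{g_i^+}+\sqrt{g_i^-}$. Note that $g_0^+\le1/M$ and $g_{N+1}^-\le1/M$.

To bound $\sum\mu_iw_i$ we follow the classical proofs of the Hardy–Littlewood and Kolmogorov inequalities. Fix $\lambda>0$. Take the least $p\ge1$ with $g_p^+>\lambda$ and an index $q$ attaining the maximum, and then repeat the search starting from $q$. The resulting intervals $\{p,\dots,q-1\}$ are disjoint and cover $\{1\le i\le N:g_i^+>\lambda\}$. Each has weight less than $(\xi_p-\xi_q)/\lambda$, so this set has weight at most $\min\{M,1/\lambda\}$. Therefore

$$\sum_{i=1}^N\mu_i\sqrt{g_i^+}\le\int_0^\infty\min\{M,r^{-2}\}\,dr=2\sqrt M.$$

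The same bound holds for $g^-$ by symmetry.

Now let $b=\{p,\dots,q\}\in\mathcal B(T)$, and let $\theta$ be the weighted mean of $\xi$ on $b$. Write $V_b(\xi)=V_b^++V_b^-$, separating the indices with $\xi_i>\theta$ from the others. Put $\alpha=\xi_p-\theta$ and $r_i=\mu_p+\dots+\mu_{i-1}$, with $r_p=0$. Then $\xi_i-\theta\ge\alpha-g_p^+r_i$ for $i\in b$. In particular $g_p^+r_q\ge\alpha$. If $\alpha>0$, it follows that

$$V_b^+\ge\int_0^{r_q}(\alpha-g_p^+r)_+^2\,dr=\frac{\alpha^3}{3g_p^+}.$$

Arguing in the same way from the right endpoint, we obtain

$$\xi_p-\xi_q\le(3V_b^+g_p^+)^{1/3}+(3V_b^-g_q^-)^{1/3}.$$

Sum over $b$ and apply Hölder's inequality with exponents $3$ and $3/2$. This gives

$$1\le\Big(3\sum_bV_b(\xi)\Big)^{1/3}\Big(\sqrt{g_0^+}+\sqrt{g_{N+1}^-}+\sum_{i\in T}w_i\Big)^{2/3},$$

which implies (2.6). □

## 3. MULTIRATE CQ-TYPE ALGORITHM AND ITS CONVERGENCE RESULT

In this section and the next we assume the following:

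- $C\subseteq H_1$ and $Q_1,\dots,Q_n\subseteq H_2$ are nonempty, closed and convex;
- $A_1,\dots,A_n:H_1\to H_2$ are bounded and linear;
- the solution set $\Gamma$ of (1.1) is nonempty, $x^*=P_\Gamma0$, and $R>0$ is any number with $R\ge\|x^*\|$.

The number $R$ is used only in the analysis. Both algorithms maintain an auxiliary point $z$, a weighted sum $s$ of its past values, and the total weight $t$. We measure the error by

$$\Phi_j(t,s)=d(A_js,\,tQ_j)^2.$$

Thus $\Phi_j(0,0)=0$, and $\Phi_j(t,s)=t^2d(A_j(s/t),Q_j)^2$ for $t>0$.

For $t\ge0$, $s,v\in H_1$ and $\ell>0$, put

$$y=\frac{s+\ell v}{t+\ell},\qquad u=(I-P_{Q_j})A_jy,$$

$$K_j(t,s,v,\ell)=\big\{x\in H_1:\ \langle A_j^*u,\,y-x\rangle\ge\|u\|^2,\ \ \langle v,\,x-v\rangle\ge0\big\}. \tag{3.7}$$

Forming this set takes one call to $A_j$. Its first inequality is equivalent to

$$\langle u,\,A_jx-P_{Q_j}A_jy\rangle\le0, \tag{3.8}$$

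and so it holds on $\Gamma$ by Lemma 2.1.

**Lemma 3.4.** *If $x\in K_j(t,s,v,\ell)$ and $0\le h\le\ell$, then*

$$\Phi_j(t+h,\,s+hx)\le\Phi_j(t,s)+h\ell\,\|A_j(x-v)\|^2.$$

*Proof.* We drop the index $j$. Let $p=P_QAy$, take any $q\in Q$, and put

$$U=(t+\ell)u,\qquad D=\ell A(x-v),\qquad E=As-tq.$$

Then

$$U+D=A(s+\ell x)-(t+\ell)p=E+t(q-p)+\ell(Ax-p).$$

By Lemma 2.1 and (3.8), $\langle U,U+D\rangle\le\langle U,E\rangle$. Hence

$$\|U+D\|^2=2\langle U,U+D\rangle-\|U\|^2+\|D\|^2\le\|E\|^2+\|D\|^2.$$

Let $\theta=h/\ell$. By convexity, $(1-\theta)tq+\theta(t+\ell)p\in(t+h)Q$. The difference between $A(s+hx)$ and this point is $(1-\theta)E+\theta(U+D)$. Its squared norm is at most $\|E\|^2+\theta\|D\|^2$. Now take the infimum over $q$. □

---

**Algorithm 1:** Multirate CQ-type algorithm

**Initialization:** Choose positive integers $\nu_1,\dots,\nu_n$. Set $t=0$ and $s=z=0$.

**Iterative Step:**

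1. For each $j$ with $\nu_jt\in\mathbb Z$, set $K_j:=K_j(t,s,z,1/\nu_j)$. Keep the other sets $K_j$.
2. Set
$$z:=P_{C\cap K_1\cap\dots\cap K_n}\,0. \tag{3.9}$$
3. Let $t^+$ be the least number above $t$ such that $\nu_jt^+\in\mathbb Z$ for some $j$. Set $s:=s+(t^+-t)z$ and then $t:=t^+$. If $t$ is an integer $k$, put $x_k:=s/k$.

Repeat the Iterative Step.

---

The following terms apply to both algorithms. A *pass* is one execution of the Iterative Step. We write $z_p$ for the point computed by (3.9) in pass $p$, and $z_0=0$. Each time $K_j$ is formed, a new *block of $j$* opens. It consists of the passes that use this set, up to its next replacement. For a block $b=\{p,\dots,q\}$, put

$$v_b=z_{p-1},\qquad v_b'=z_q,\qquad\delta_b=\|v_b'\|^2-\|v_b\|^2.$$

**Lemma 3.5.** *Suppose that the first pass forms all the sets $K_j$, and each later pass forms at least one, by (3.7) with $v$ equal to the current $z$. Then (3.9) is well defined and:*

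1. *$z_p\in C$ and $\|z_{p-1}\|\le\|z_p\|\le\|x^*\|$ for $p\ge1$;*
2. *$\|z_p-v_b\|^2\le\|z_p\|^2-\|v_b\|^2\le\delta_b$ for $p\in b$;*
3. *$\sum_b\delta_b\le R^2$ for every family of pairwise disjoint blocks, of the same or of different operators.*

*Proof.* Suppose that $\langle z_{p-1},x-z_{p-1}\rangle\ge0$ on $\Gamma$ and that all sets formed before pass $p$ contain $\Gamma$. This is true for $p=1$. Then the sets formed in pass $p$ also contain $\Gamma$. So $z_p$ exists, lies in $C$, and satisfies $\|z_p\|\le\|x^*\|$. Lemma 2.1 gives $\langle z_p,x-z_p\rangle\ge0$ on $\Gamma$, which continues the induction.

For $p\in b$ we have $\langle v_b,z_p-v_b\rangle\ge0$, which is the first inequality in (2). Applying it to a block opened in pass $p$ gives $\|z_{p-1}\|\le\|z_p\|$. The remaining assertions follow from this monotonicity. □

**Theorem 3.1.** *Algorithm 1 produces $x_k\in C$ with exactly $k\nu_j$ calls to $A_j$, and*

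$$d(A_jx_k,Q_j)\le\frac{\|A_j\|R}{k\nu_j},\qquad j=1,\dots,n,\quad k\ge1. \tag{3.10}$$

*Moreover, $\{x_k\}$ converges strongly to $x^*$.*

*Proof.* Up to $t=k$, the index $j$ has $k\nu_j$ blocks, each of weight $1/\nu_j$. Let $\bar z$ be the weighted mean of the $z_p$ over such a block $b$. It lies in the convex set $K_j$, and $\|\bar z-v_b\|^2\le\delta_b$ by Lemma 3.5(2). By Lemma 3.4, $\Phi_j$ grows over $b$ by at most $\|A_j\|^2\delta_b/\nu_j^2$. Summing and using Lemma 3.5(3), we get

$$k^2d(A_jx_k,Q_j)^2\le\|A_j\|^2R^2/\nu_j^2,$$

which is (3.10).

Each $x_k$ is a convex combination of the $z_p$, so $x_k\in C$ and $\|x_k\|\le\|x^*\|$. By (3.10) and weak lower semicontinuity, every weak cluster point of $\{x_k\}$ lies in $\Gamma$ and has norm at most $\|x^*\|$. It therefore equals $x^*$. Thus $x_k\rightharpoonup x^*$, and

$$\|x_k-x^*\|^2\le2\|x^*\|^2-2\langle x_k,x^*\rangle\to0.\qquad\square$$

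**Remark 3.1.**

1. The bound (3.10) for $A_j$ involves neither $n$ nor the other operators and their frequencies. If the $a_j$ are known, the choice $\nu_j=\max\{1,\lceil a_j\rceil\}$ makes $x_1$ an $\varepsilon$-solution.
2. Step (3.9) involves $C$ and at most $2n$ half-spaces, and it makes no call. For $C=H_1$ it is a quadratic program with $2n$ dual variables.
3. If only $P_C$ is available, use $H_1$ in place of $C$ and add the constraint $A_0=I$, $Q_0=C$. The proof does not require a common target space. The point $P_Cx_k$ then has $j$-th residual at most $\|A_j\|R(1/\nu_j+1/\nu_0)/k$.

## 4. SELF-ADAPTIVE MULTIRATE CQ-TYPE ALGORITHM

Algorithm 1 runs without the norms, but the frequencies that meet given tolerances most cheaply depend on them. We now let the algorithm find the frequencies.

Each operator receives a length $\rho_j$, an estimate of $\varepsilon_j/\|A_j\|$ that can only decrease. A time variable $\tau$ runs from $0$ to $11$. All operators are called when $\tau$ reaches a multiple of $1/k$. In addition, $A_j$ is called when $(1+\tau)\|z\|$ reaches or crosses a multiple of $\rho_j$. If a block shows that $\rho_j$ was too large, the estimate is corrected. The block is removed from the average only if it has also caused a large error. Thus $t$ may be smaller than $\tau$, and $\chi$ will control the difference.

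We use the conventions $\rho/0=\infty$ and $r/\infty=0$.

---

**Algorithm 2:** Self-adaptive multirate CQ-type algorithm

Run the following *trial* for $k=1,2,4,\dots$ until a point is returned. Abandon a trial as soon as it asks for more than $70nk$ calls.

**Initialization:** Set $\tau=t=0$, $s=z=0$, $J=\{1,\dots,n\}$, and $\rho_j=\infty$ for all $j$.

**Iterative Step:**

1. *(Opening.)* Put $\sigma:=(1+\tau)\|z\|$. For each $j\in J$, set
$$(t_j,s_j,v_j):=(t,s,z),\qquad\ell_j:=\min\Big\{\frac1k,\frac{\rho_j}{\|z\|}\Big\},\qquad K_j:=K_j(t,s,z,\ell_j).$$
2. *(Projection.)* Update $z$ by (3.9).
3. *(Averaging.)* Let $\bar\tau$ be the least multiple of $1/k$ strictly above $\tau$. For every $j$, let $\sigma_j$ be the least multiple of $\rho_j$ strictly above $\sigma$, with $\sigma_j=\infty$ if $\rho_j=\infty$. Let $\tau^+$ be the least number in $[\tau,\bar\tau]$ such that
$$\tau^+=\bar\tau\quad\text{or}\quad(1+\tau^+)\|z\|\ge\min_j\sigma_j.$$
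Put $J:=\{1,\dots,n\}$ if $\tau^+=\bar\tau$, and $J:=\{j:\sigma_j\le(1+\tau^+)\|z\|\}$ otherwise. With $d=\tau^+-\tau$, set $(\tau,t,s):=(\tau^+,\,t+d,\,s+dz)$.
4. *(Closing.)* Treat the indices $j\in J$ one at a time, taking the most recently opened block first and breaking ties by index. Put
$$h:=t-t_j,\qquad\Delta:=\frac{s-s_j}{h}-v_j\quad(\Delta:=0\text{ if }h=0),\qquad\gamma:=\frac{h\ell_j\|A_j\Delta\|^2}{\varepsilon_j^2}.$$
Call the block *irregular* if $A_j\Delta\ne0$ and $r:=\varepsilon_j\|\Delta\|/\|A_j\Delta\|<\rho_j$. In that case set $\rho_j:=2^{\lfloor\log_2r\rfloor}$. If the block is irregular and $\gamma>k\ell_j$, *reject* it by setting $(t,s):=(t_j,s_j)$.

Repeat the Iterative Step while $\tau<11$. At $\tau=11$, return $s/t$ if $t\ge5$, and abandon the trial otherwise.

---

A rejection does not change $\tau$ or $z$. Step 3 always gives $J\ne\emptyset$, so Lemma 3.5 applies in each trial. Every block costs two calls.

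Let $d_p\ge0$ be the value of $d$ in pass $p$. The *duration* of a block is the sum of its $d_p$, and its *charge* is $\gamma$. A pass is *erased* once a block containing it has been rejected. For a given block of $j$, we write $\rho$ and $\ell$ for the values of $\rho_j$ and $\ell_j$ at its opening.

Two lemmas prepare the complexity estimate.

**Lemma 4.6.** *The following hold in every trial.*

1. *When a block is closed, no block that is still open was opened in a later pass. Consequently, if $b$ is closed before $b'$ and they intersect, then $b\subseteq b'$.*
2. *The pair $(t,s)$ is the sum of $(d_p,d_pz_p)$ over the passes not yet erased. For each open block, $(t_j,s_j)$ is the same sum restricted to the passes preceding that block.*
3. *Every block $b$ of $j$ has duration at most $\ell$ and satisfies*
$$\|\Delta\|^2\le\delta_b,\qquad\ell\|\Delta\|^2\le3\rho^2.$$
*At its closing, before a possible rejection,*
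$$\Phi_j(t,s)\le\Phi_j(t_j,s_j)+\varepsilon_j^2\gamma. \tag{4.11}$$

*Proof.* (1) The finite $\rho_j$ are powers of two, so $\rho_i\le\rho_j$ implies $\sigma_i\le\sigma_j$. Hence in Step 3,

$$j\in J\ \text{ and }\ \rho_i\le\rho_j\quad\Longrightarrow\quad i\in J. \tag{4.12}$$

Suppose that the open block of $i$ was opened in a later pass than that of $j$. In the pass preceding this opening, Step 3 gave $i\in J$ and $j\notin J$. So $\rho_i<\rho_j$ by (4.12). This inequality persists until the block of $j$ closes, because $\rho_i$ cannot increase and $\rho_j$ changes only at that closing. By (4.12), the pass that closes the block of $j$ also closes the open block of $i$, and Step 4 treats $i$ first.

(2) Steps 1 and 3 preserve both assertions. A rejection removes from $(t,s)$ exactly the remaining contributions of the rejected block. By (1), this block is contained in every block that is still open. So no pass preceding an open block is affected.

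(3) The duration is at most $1/k$, since all blocks close when $\tau$ reaches a multiple of $1/k$. Suppose that $\rho<\infty$. Let $\tau_0$ be the time at the opening of $b$, and let $\tau_p$ be the time at the end of a pass $p\in b$ with $d_p>0$. Throughout $b$, the number $\sigma_j$ is constant and is at most $(1+\tau_0)\|v_b\|+\rho$. Since $d_p>0$, the minimality of $\tau^+$ gives $(1+\tau_p)\|z_p\|\le\sigma_j$. Therefore

$$(1+\tau_p)\big(\|z_p\|-\|v_b\|\big)+(\tau_p-\tau_0)\|v_b\|\le\rho.$$

Both terms are nonnegative. Hence the duration is at most $\rho/\|v_b\|$, and $\|z_p\|\le\|v_b\|+\rho$ whenever $p\in b$ and $d_p>0$.

For finite or infinite $\rho$, part (2) now gives $0\le h\le\ell$. If $h=0$, then $s=s_j$ and the remaining claims are trivial. If $h>0$, then $v_b+\Delta$ is a convex combination of points $z_p$ with $p\in b$ and $d_p>0$. It lies in $K_j$, so Lemma 3.4 gives (4.11). Lemma 3.5(2) gives $\|\Delta\|^2\le\delta_b$. For finite $\rho$ it also gives $\|\Delta\|^2\le2\rho\|v_b\|+\rho^2$. Since $\ell\|v_b\|\le\rho$ and $\ell\le1$, we conclude that $\ell\|\Delta\|^2\le3\rho^2$. □

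**Lemma 4.7.** *Fix a trial and an index $j$.*

1. *A block of $j$ that is not irregular has charge at most $3h$.*
2. *The irregular blocks of $j$ that are not rejected have total charge at most $13/3$.*
3. *The rejected blocks of $j$ have total duration at most $3/k$, and each of them satisfies*
$$a_j^2\,\delta_b>k^2R^2. \tag{4.13}$$

*Proof.* In (1), either $A_j\Delta=0$, or $\rho<\infty$ and $\|A_j\Delta\|/\varepsilon_j\le\|\Delta\|/\rho$. In both cases Lemma 4.6(3) gives $\gamma\le3h$.

For an irregular block $b$, let $\rho'$ be the new value of $\rho_j$, and put

$$\alpha_b=\frac{\|v_b\|}{k\rho},\qquad\beta_b=\frac{\|v_b'\|}{k\rho'}.$$

We have $\rho'\le\rho/2$, $\|A_j\Delta\|/\varepsilon_j\le\|\Delta\|/\rho'$, $\|\Delta\|\le\|v_b'\|$ and $h\le\ell\le1/k$. It follows that

$$\beta_b\ge2\alpha_b,\qquad\gamma\le\beta_b^2,\qquad k\ell=\min\{1,1/\alpha_b\}.$$

If $b'$ is a later irregular block of $j$, then $\alpha_{b'}\ge\beta_b$. Thus $\beta$ at least doubles from one irregular block to the next. We distinguish two cases.

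*Case 1: $\beta_b\le1$.* These blocks have total charge at most $1+\frac14+\frac1{16}+\dots=\frac43$. None of them is rejected, because $\gamma\le1=k\ell$.

*Case 2: $\beta_b>1$.* The first such block has $k\ell\le1$. For the subsequent ones, $\alpha_b$ exceeds $1,2,4,\dots$ in turn. Hence the sum of $k\ell$ over these blocks is at most $3$. Those that are not rejected have $\gamma\le k\ell$, and those that are rejected have duration at most $\ell$.

This proves (2) and the first part of (3). Finally, a rejected block satisfies

$$k\ell<\gamma\le\ell^2\|A_j\|^2\delta_b/\varepsilon_j^2.$$

Dividing by $\ell^2$ and using $\ell\le1/k$ gives (4.13). □

We can now prove the main upper bound.

**Theorem 4.2.** *Algorithm 2 returns an $\varepsilon$-solution $x$ with $\|x\|\le\|x^*\|$ after at most*

$$280\,\max\{S,\ n(\chi+1)\}$$

*calls in total, where $S$ and $\chi$ are given by (1.4).*

*Proof.* The proof has three steps.

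*Step 1: every returned point is an $\varepsilon$-solution.* Consider a trial that reaches $\tau=11$, so that all its blocks are closed. Call a block *surviving* if it contains a pass that is never erased.

Let $b$ be a surviving block. It is not itself rejected. A block that is closed after $b$, and contains a pass in or before $b$, must meet $b$. By Lemma 4.6(1) it contains $b$, so it is not rejected either. Thus no pass in or before $b$ is erased after $b$ closes.

By Lemma 4.6(2), the two pairs in (4.11) for $b$ are therefore the sums of $(d_p,d_pz_p)$ over the passes that are never erased, taken up to the beginning and up to the end of $b$. So (4.11) telescopes over the surviving blocks of $j$, and their weights $h$ add up to the final $t$. By Lemma 4.7, for $t\ge5$,

$$\Phi_j(t,s)\le\varepsilon_j^2\Big(3t+\frac{13}3\Big)\le\varepsilon_j^2t^2.$$

Hence $x=s/t$ satisfies $d(A_jx,Q_j)\le\varepsilon_j$. As a convex combination of the $z_p$, it lies in $C$ and has norm at most $\|x^*\|$.

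*Step 2: a trial with $k\ge S/n$ respects its limit on calls.* At most $11k$ blocks of $j$ close because $\tau^+=\bar\tau$. At every other closing, the nondecreasing quantity $(1+\tau)\|z\|\in[0,12R]$ reaches or crosses a new positive multiple of $\rho_j$. This never happens if $A_j=0$.

If $A_j\ne0$, every finite value of $\rho_j$ is a power of two exceeding $\varepsilon_j/(2\|A_j\|)$. It is therefore a multiple of the least such power. So there are at most $24a_j$ closings of the second kind. Every pass closes a block, so the trial reaches $\tau=11$, and its number of calls is at most

$$2\sum_{j=1}^n(11k+24a_j)=22nk+48S\le70nk.$$

*Step 3: if also $k>\chi$, the trial returns a point.* By Lemma 4.6(1), any two blocks are nested or disjoint. Hence the erased passes form the union of a family of pairwise disjoint rejected blocks. Let $F$ be the set of indices that own a block in this family, and choose one such block $b_j$ for each $j\in F$.

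By Lemma 3.5(3), fewer than $k$ indices in $F$ have $\delta_{b_j}>R^2/k$. By (4.13), all other indices in $F$ satisfy $a_j>k^{3/2}$. There are fewer than $k$ of these, because $k>\chi$. Thus $|F|<2k$. By Lemma 4.7(3), the erased passes have total duration less than $2k\cdot3/k=6$. So $t>5$ when $\tau=11$.

Finally, let $k^*$ be the least power of two with $k^*\ge\max\{S/n,\chi+1\}$. The algorithm stops no later than in trial $k^*$. Its total number of calls is at most

$$70n(1+2+\dots+k^*)<140nk^*<280\max\{S,\,n(\chi+1)\}.\qquad\square$$

**Remark 4.2.** The iterates of both algorithms are unchanged if each triple $(A_j,Q_j,\varepsilon_j)$ is multiplied by its own positive number. The iteration (1.3) does not have this invariance.

## 5. LOWER BOUNDS AND EXAMPLES

In this section $H_1$ and $H_2$ are infinite-dimensional, and $R,\varepsilon_1,\dots,\varepsilon_n>0$ are fixed. For $a\in[0,\infty)^n$ we consider two classes of problems.

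- $\mathcal P(a)$ consists of the problems (1.1) that have a solution of norm at most $R$ and satisfy $\|A_j\|R/\varepsilon_j=a_j$ for all $j$.
- $\mathcal P_{\rm free}(a)$ is the union of the classes $\mathcal P(a')$ over all rearrangements $a'$ of $a$.

Let $\mathcal N(a)$ and $\mathcal N_{\rm free}(a)$ be the least worst-case numbers of calls of a deterministic method that finds an $\varepsilon$-solution of every problem in the respective class. A method for $\mathcal P(a)$ may use $R$ and all the norms. A method for $\mathcal P_{\rm free}(a)$ may use $R$ and the list $a$, but it is not told which entry belongs to which operator.

The hard problems below are linear: $C$ is a hyperplane and every $Q_j=\{0\}$. We begin with the direct sum theorem. The method may distribute its calls adaptively, and all the constraints share the single radius $R$.

**Theorem 5.3.** *Let a call to $A_j$ have price $c_j>0$. If a deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal P(a)$ at total price at most $M$, then*

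$$M\ge\sum_{j=1}^nc_j\Big(\frac{a_j}{17}-\frac12\Big)_+.$$

*Proof.* We may assume that $M>0$. Put $L_j=a_j\varepsilon_j/R$ and $\mu_0=M$. Fix a unit vector $e_0$, and let

$$C=\{x:\langle x,e_0\rangle=R/\sqrt3\},\qquad Q_j=\{0\}.$$

While the method runs, we choose orthonormal vectors $e_i$ and weights $\mu_i$. For an interval of indices $b$, let $\Pi_b$ be the orthogonal projection onto the subspace of $\operatorname{span}\{e_i:i\in b\}$ that is orthogonal to $\sum_{i\in b}\sqrt{\mu_i}\,e_i$. Each operator is built as a sum of terms, starting from zero.

*The answers.* Suppose that call $i$ is made to $A_j$ with first argument $q_i$. Put $\mu_i=c_j$, and choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and $q_1,\dots,q_i$. Let $p$ be the number of the previous call to $A_j$, or $p=0$ if there is none, and let $b=\{p,\dots,i\}$. Add to $A_j$ the term

$$\frac{L_j}{\sqrt2}\,U_{j,b}\Pi_b. \tag{5.14}$$

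Here $U_{j,b}$ is a linear isometry from the range of $\Pi_b$ into $H_2$. We choose its range orthogonal to the ranges of all earlier isometries and to all vectors of $H_2$ submitted so far. Both parts of the call are answered with the current sum.

*The problem.* We stop when the method outputs a point $x$, or when it requests a call that would raise its total price above $M$. Suppose that $N$ calls have been answered, and let $T_j\subseteq\{1,\dots,N\}$ index those made to $A_j$. Put

$$\mu_{N+1}=2M-\sum_{i=1}^N\mu_i\ge M.$$

Choose a unit vector $e_{N+1}$ orthogonal to the earlier $e_i$, to all $q_i$, and to the output if there is one. For each $j$, add the term (5.14) for the last interval of $\mathcal B(T_j)$. Finally, choose a unit vector $e\in H_1$ orthogonal to all $e_i$ and $q_i$. Choose a unit vector $f\in H_2$ orthogonal to all the ranges and to all submitted vectors of $H_2$. The operators are

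$$A_j=\frac{L_j}{\sqrt2}\sum_{b\in\mathcal B(T_j)}U_{j,b}\Pi_b+L_j\langle\cdot,e\rangle f.$$

Every index lies in at most two intervals of $\mathcal B(T_j)$, and the terms have orthogonal ranges. Hence $\|A_j\|\le L_j$, and equality is attained at $e$. With $\omega=R/\sqrt{3M}$, the point $\omega\sum_{i=0}^{N+1}\sqrt{\mu_i}\,e_i$ solves the problem and has norm $R$. So the problem belongs to $\mathcal P(a)$.

*Consistency.* Consider call $i$, made to $A_j$. Every term added to $A_j$ afterwards involves only $e$ and vectors $e_{i'}$ with $i'\ge i$, so it vanishes at $q_i$. Its range is orthogonal to the second argument of call $i$, so its adjoint vanishes there. Thus all our answers are the true ones for the final problem. In particular, the method cannot have exceeded the price $M$, and it has output an $\varepsilon$-solution $x$.

*The estimate.* Put $\xi_i=\langle x,e_i\rangle/(\omega\sqrt{\mu_i})$. Then $\xi_0=1$, $\xi_{N+1}=0$ and $\|\Pi_bx\|^2=\omega^2V_b(\xi)$. From $\|A_jx\|\le\varepsilon_j$ we obtain

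$$a_j^2\sum_{b\in\mathcal B(T_j)}V_b(\xi)\le6M.$$

Let $w_1,\dots,w_N$ be given by Lemma 2.3. They do not depend on $j$. By (2.6),

$$a_j\le6\sqrt2+3\sqrt{2M}\sum_{i\in T_j}w_i.$$

The sets $T_j$ partition $\{1,\dots,N\}$, and $\mu_i=c_j$ on $T_j$. Therefore

$$\sum_{j=1}^nc_j\big(a_j-6\sqrt2\big)_+\le3\sqrt{2M}\sum_{i=1}^N\mu_iw_i\le12\sqrt2\,M.$$

Since $12\sqrt2<17$, the theorem follows. □

Next we show that the term $n\chi$ in Theorem 4.2 is necessary.

**Theorem 5.4.** *If $\max_ja_j>2$, then $\mathcal N_{\rm free}(a)\ge n\chi/6$.*

*Proof.* Arrange the list so that $a_1\ge\dots\ge a_n$. We have $\chi\ge1$. Put $m=\max\{1,\lfloor\chi/2\rfloor\}$. Then $m\ge\chi/3$ and

$$a_m>2m^{3/2}\ge m\sqrt{2(m+1)}. \tag{5.15}$$

Indeed, the first inequality is the hypothesis if $\chi=1$. If $\chi\ge2$, it follows from $a_m\ge\chi^{3/2}\ge(2m)^{3/2}$.

Fix a unit vector $e_0$, and let $C=\{x:\langle x,e_0\rangle=R/\sqrt{m+1}\}$ and $Q_j=\{0\}$. Initially all operators are *unassigned*. We answer the calls of a given method in rounds $i=1,\dots,m$.

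Calls to assigned operators are answered truthfully. Calls to unassigned operators are answered by zero, with one exception. Suppose that the method calls $A_j$, and that this is the only unassigned operator not yet called in round $i$. Choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to all vectors of $H_1$ submitted so far, including the present one. Choose a unit vector $f_i$ orthogonal to all vectors of $H_2$ submitted so far. Assign

$$A_j=\frac{a_i\varepsilon_j}{\sqrt2\,R}\,\langle\cdot,\,e_i-e_{i-1}\rangle f_i, \tag{5.16}$$

answer the call truthfully, and end the round.

All earlier calls to this operator were made before round $i$. Their first arguments are orthogonal to $e_{i-1}$ and $e_i$, and their second arguments are orthogonal to $f_i$. So the earlier zero answers were correct.

At any moment we can complete the problem. Give each unassigned $A_j$ its own unused entry $a_l$, and put $A_j=(a_l\varepsilon_j/R)\langle\cdot,e\rangle f$. Here $e$ and $f$ are unit vectors orthogonal to everything chosen or submitted in their spaces. This agrees with all answers. If $i\le m$ operators have the form (5.16), then $R(e_0+\dots+e_i)/\sqrt{m+1}$ is a solution of norm at most $R$. Hence the completed problem lies in $\mathcal P_{\rm free}(a)$.

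Suppose that the method outputs $x$ before the end of some round $i\le m$. Some unassigned operator has not been called in this round. Assign it by (5.16), with $e_i$ also orthogonal to $x$, and complete the problem. If $x$ were an $\varepsilon$-solution, we would have

$$\frac R{\sqrt{m+1}}=\langle x,e_0-e_i\rangle\le\sum_{l=1}^i|\langle x,e_l-e_{l-1}\rangle|\le\frac{\sqrt2\,mR}{a_m},$$

contrary to (5.15).

So a correct method cannot stop before round $m$ ends. Round $i$ takes at least $n-i+1$ calls. The method therefore makes at least

$$\sum_{i=1}^m(n-i+1)\ge\frac{mn}2\ge\frac{n\chi}6$$

calls. Completing the problem after that many calls proves the theorem. □

Combining the four theorems gives (1.5).

**Corollary 5.1.** *Let $H_1,H_2$ be infinite-dimensional, and let $S,\chi$ be formed from $a$ as in (1.4).*

1. *If $\min_ja_j\ge17$, then $\frac1{34}S\le\mathcal N(a)\le\frac{18}{17}S$. For arbitrary prices $c_j>0$, the least worst-case total price obeys the same bounds with $\sum_jc_ja_j$ in place of $S$.*
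2. *If $\max_ja_j>2$, then*
$$\tfrac1{74}(S+n\chi)\le\mathcal N_{\rm free}(a)\le560\,(S+n\chi).$$
*The upper bound is achieved by Algorithm 2, which uses neither $a$ nor $R$.*
3. *The supremum of $\mathcal N_{\rm free}(a)/\mathcal N(a)$ over $a\in[17,\infty)^n$ lies between two positive absolute multiples of $n^{2/5}$.*

*Proof.* Part (1) follows from Theorem 5.3 and Remark 3.1(1).

In (2) we have $\chi\ge1$, so Theorem 4.2 gives the upper bound. Theorem 5.4 gives $n\le n\chi\le6\mathcal N_{\rm free}(a)$. Theorem 5.3 with unit prices then gives

$$S\le17\big(\mathcal N_{\rm free}(a)+n/2\big)\le68\,\mathcal N_{\rm free}(a).$$

Adding these two estimates gives the lower bound.

By (1) and (2), the ratio in (3) has the order of $1+n\chi/S$. Since $\chi\le S^{2/5}$ and $S\ge n$, we have $n\chi/S\le n^{2/5}$. Conversely, let $\lfloor n^{2/5}\rfloor$ entries of $a$ equal $17n^{3/5}$, and let the others equal $17$. Then $S\le34n$ and $\chi\ge\lfloor n^{2/5}\rfloor$. □

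**Example 5.1.** Call a method *synchronous* if it calls all operators equally often, as (1.3) does. Apply Theorem 5.3 with price $1$ for an operator with the largest $a_j$, and let the other prices tend to zero. It follows that a deterministic synchronous method needs at least $n(\max_ja_j/17-1/2)$ calls in the worst case, even if it knows the norms. For $\max_j a_j\ge17$, Algorithm 1 with all $\nu_j=1$ attains this order. Table 1 compares this cost with those in Corollary 5.1.

TABLE 1. Optimal orders of the worst-case number of calls

| List $a$ | Synchronous | Norms unknown | Norms known |
|---|---|---|---|
| all entries equal to $\alpha\ge17$ | $n\alpha$ | $n\alpha$ | $n\alpha$ |
| one entry $17n$, the others $17$ | $n^2$ | $n$ | $n$ |
| $\lfloor n^{2/5}\rfloor$ entries $17n^{3/5}$, the others $17$ | $n^{8/5}$ | $n^{7/5}$ | $n$ |

**Remark 5.3.**

1. Let $\min_j a_j\ge17$. Knowing the norms is worth only a constant factor if the $a_j$ are comparable, or if $S\ge n^{5/3}$. In particular this is so for the two-operator problem of [8].
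2. The lower bounds concern deterministic methods in infinite dimensions. In dimension $d$, the randomized power method estimates a norm within a constant factor, with constant probability, using $O(\log d)$ products [10]. We make no claim about the optimal randomized cost.
3. Only operator calls are counted. We have not tried to minimize the arithmetic spent on (3.9).

## CONCLUSION

For the consistent split feasibility problem with $n$ operators in infinite-dimensional Hilbert spaces, we have determined the deterministic number of operator calls up to absolute constants. With known norms and all $a_j\ge17$, the costs of the constraints add up, for any prices, and a strongly convergent multirate algorithm attains the sum. With unknown norms and some $a_j>2$, the optimal cost is of order $S+n\chi$, and a self-adaptive algorithm attains it from the tolerances alone. In the common range of these results, dispensing with the norms loses only a constant factor for two operators. For $n$ operators the largest possible loss is of order $n^{2/5}$.

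## REFERENCES

[1] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, Cham, 2017.

[2] Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **18** (2002), 441–453.

[3] Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Thinking inside the ball: near-optimal minimization of the maximal loss. *Conference on Learning Theory*, PMLR **134** (2021).

[4] Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8** (1994), 221–239.

[5] Combettes, P. L.; Eckstein, J. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.* **168** (2018), 645–672.

[6] Deng, Q.; Lan, G.; Lin, Z. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.

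[7] Haugazeau, Y. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes.* Thèse, Université de Paris, 1968.

[8] Jailoka, P.; Suanoom, C.; Khuangsatung, W.; Suantai, S. Self-adaptive CQ-type algorithms for the split feasibility problem involving two bounded linear operators in Hilbert spaces. *Carpathian J. Math.* **40** (2024), 77–98.

[9] Kovalev, D.; Borodich, E. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.

[10] Kuczyński, J.; Woźniakowski, H. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* **13** (1992), 1094–1122.

[11] Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* **149** (2015), 1–45.

[12] Lan, G.; Ouyang, Y. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.* **82** (2022), 361–394.

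[13] López, G.; Martín-Márquez, V.; Wang, F.; Xu, H. K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **28** (2012), 085004.

[14] Masad, E.; Reich, S. A note on the multiple-set split convex feasibility problem in Hilbert space. *J. Nonlinear Convex Anal.* **8** (2007), 367–371.

[15] Nemirovsky, A. S. Information-based complexity of linear operator equations. *J. Complexity* **8** (1992), 153–175.

[16] Reich, S.; Truong, M. T.; Mai, T. N. H. The split feasibility problem with multiple output sets in Hilbert spaces. *Optim. Lett.* **14** (2020), 2335–2353.

[17] Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. *Adv. Neural Inf. Process. Syst.* **29** (2016); arXiv:1605.08003.

[18] Wu, Y.; Ouyang, Y.; Zhang, Z.; Luo, Q. Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492.
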